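# Linear and Second-Order Cone Lifts of Polynomial Size Can Lose a Factor $n^{1/2-o(1)}$ in Euclidean Bishop–Phelps Cone Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Günther, Khazayel and Tammer describe the strict separation of two cones $-K$ and $A$ by a Bishop–Phelps cone in terms of two convex sets: the convex hull of the norm-base of $K$ and the augmented dual cone of $K$. We ask whether these sets can be replaced by sets with short descriptions when $K$ is a pointed polyhedral cone in Euclidean $\mathbb R^n$. Linear descriptions of polynomial size suffice for all $A$ that admit an interval $[\alpha,\sqrt n\,\alpha]$ of separating parameters. We prove that the exponent $1/2$ is optimal. For all $\varepsilon\in(0,1/2)$, $C\ge1$ and large $n$, we construct a cone $K$ with at most $3n$ facets for which every linear or second-order cone lift of size $n^C$ fails for some $A$ admitting an interval $[\alpha,n^{1/2-\varepsilon}\alpha]$. No complexity assumption is used. In contrast, for a solid pointed cone with $m$ facets and a single functional, linear programming determines the largest admissible parameter within a factor $O((n\log m)^{1/4})$.

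**Mathematics subject classifications:** 90C25; 90C29; 52A41; 68Q17

## 1 Introduction

Separation by Bishop–Phelps cones is a basic tool for scalarizing nonconvex vector optimization problems. The approach is due to Kasimbeyli [17]. It was developed by García-Castaño, Melguizo-Padial and Parzanese [11] and by Günther, Khazayel and Tammer [15], and later extended to symmetric separation [9] and to finite families of cones [10].

We work in $\mathbb R^n$, $n\ge2$, with the Euclidean norm and the unit ball $\mathbb B$. For a nontrivial cone $K$, put
$$B_K:=\{x\in K\mid \|x\|=1\},\qquad S_K:=\operatorname{conv}B_K,\qquad S_K^0:=\operatorname{conv}(B_K\cup\{0\}).$$
The dual cone is denoted by $K^+$, and the augmented dual cone is
$$K^{a+}:=\{(x^*,\alpha)\in\mathbb R^n\times\mathbb R_+\mid x^*(x)\ge\alpha\|x\|\text{ for all }x\in K\}.$$
A pair $(x^*,\alpha)$ *separates* $-K$ and a nontrivial cone $A$ if
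$$x^*(a)+\alpha\|a\|>0>x^*(k)+\alpha\|k\|\quad\text{for all }a\in A\setminus\{0\},\ k\in-K\setminus\{0\}.$$
For closed $K$, it follows from [15, Th. 5.2] that $K^{a+}$ contains such a pair if and only if
$$(\operatorname{cl}S_A^0)\cap(\operatorname{cl}S_{-K})=\emptyset. \tag{1.1}$$

This turns a nonconvex separation problem into a convex one. To solve it as a conic program, one needs a short description of $S_{-K}$ or $K^{a+}$, or of a substitute for them. For convex $A$, a substitute exists.

**Example 1.1.** Let $K$ be pointed and given by $m$ linear inequalities, and fix $(x^*,1)\in K^{a+}$. The set $\Omega:=\{x\in-K\mid x^*(x)\le-1\}$ contains $S_{-K}$ and is given by $m+1$ inequalities. If $A$ is closed and convex, then (1.1) is equivalent to $A\cap(-K)=\{0\}$ by [15, Th. 5.3]. Hence it is equivalent to $(\operatorname{cl}S_A^0)\cap\Omega=\emptyset$.

We determine how far this simplification extends to nonconvex $A$. For $\rho\ge1$, call $-K$ and $A$ *$\rho$-separated* if
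$$(\rho\cdot\operatorname{cl}S_A^0)\cap(\operatorname{cl}S_{-K})=\emptyset .$$
We only require the substitute to work for $\rho$-separated cones. Its description may use auxiliary variables, linear constraints and second-order cone constraints, and may depend on $K$ in any way. For pointed polyhedral $K$, we obtain the following.

- Polynomial size always suffices for $\rho=\sqrt n$ (Proposition 3.1).
- Polynomial size does not always suffice for $\rho=n^{1/2-\varepsilon}$, even if $K$ has at most $3n$ facets (Theorem 5.1, the main result).
- If $K$ is solid and has $m$ facets, membership of a given pair in $K^{a+}$ can be tested by linear programming up to a factor $O((n\log m)^{1/4})$ in $\alpha$ (Proposition 3.2).

The closest earlier results concern two subjects. Testing membership in $K^{a+}$ amounts to maximizing the norm over a polytope. This problem is NP-hard [2] and hard to approximate [5], and in the oracle model the best polynomial-time factor is essentially $\sqrt{n/\log n}$ [6]. Unconditional lower bounds for lifts are known for combinatorial polytopes and their relaxations [3, 4, 7, 8, 19]. We know of no earlier bounds for lifts of $S_K$ or $K^{a+}$.

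Section 2 collects the tools, and Section 3 proves the two positive results. Section 4 constructs a sparse norm inequality and studies relabelled copies of it. Section 5 builds the cone from these copies and proves the lower bound.

## 2 Notations and Preliminaries

### 2.1 Intervals of Separating Parameters

The number $\rho$ measures the parameter intervals that appear in [15, Lem. 5.2] and [11, Th. 3.1].

**Lemma 2.1.** *Let $K$ be closed. Then $-K$ and $A$ are $\rho$-separated if and only if there are $x^*$ and $\alpha>0$ such that $(x^*,\beta)$ separates them for every $\beta\in[\alpha,\rho\alpha]$.*

*Proof.* Suppose the two compact convex sets are disjoint. Since $0\in S_A^0$, there are $x^*$ and $\alpha>0$ with $x^*>-\rho\alpha$ on $\rho\operatorname{cl}S_A^0$ and $x^*<-\rho\alpha$ on $S_{-K}$. This gives the interval. Conversely, the endpoints of the interval give $x^*\ge-\rho\alpha$ on $\rho\operatorname{cl}S_A^0$ and $x^*<-\rho\alpha$ on the compact set $S_{-K}$. ∎

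### 2.2 Conic Lifts and Nonnegative Rank

Let $\mathbb L^k:=\{(u_0,u)\in\mathbb R\times\mathbb R^{k-1}\mid\|u\|\le u_0\}$, so that $\mathbb L^1=\mathbb R_+$.

**Definition 2.1.** A convex set has a *conic lift of size $R$* if it is an affine image of an affine section of a product of cones $\mathbb L^k$ of total dimension at most $R$. The lift is *linear* if all factors are $\mathbb R_+$.

The nonnegative rank $\operatorname{rk}_+M$ of a matrix is the least number of nonnegative rank-one matrices with sum $M$. We write $\|M\|_\infty$ for the largest absolute value of an entry. The next lemma combines the factorization argument of [14, 25] with the fact that a regular $2^k$-gon has a linear lift of size $O(k)$ [1].

**Lemma 2.2.** *Let $\Omega$ have a conic lift of size $R\ge1$, and let $p\ge1$ be an integer. Take at most $2^p$ affine functions that are nonnegative on $\Omega$ and at most $2^p$ points of $\Omega$. Suppose that the matrix $M$ of their values satisfies $\|M\|_\infty\le2^p$. Then there is $M'$ with $\|M-M'\|_\infty\le R2^{-p}$ and $\operatorname{rk}_+M'=O(pR)$.*

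*Proof.* Each $\mathbb L^k$ is a projection of a section of at most $k$ copies of $\mathbb L^3$. So we may assume that the lift uses at most $R$ factors $\mathbb L^3$. Replace the product by its smallest face containing the section. The section then meets the relative interior of this face. By conic duality, $M$ is a sum of at most $R+1$ nonnegative matrices. Each has rank at most one or has the form $\langle\alpha_i,\beta_j\rangle$ with $\alpha_i,\beta_j\in\mathbb L^3$, and at most $R$ are of the second kind.

Consider a summand of the second kind. If $\sum_i\alpha_i\notin\operatorname{int}\mathbb L^3$, all $\alpha_i$ lie on one ray and the rank is at most one. Otherwise apply an automorphism of $\mathbb L^3$ to the $\alpha_i$, and its inverse transpose to the $\beta_j$, so that $\sum_i\alpha_i=(1,0,0)$. Then $\alpha_{i,0}\le1$ and $\beta_{j,0}=\sum_i\langle\alpha_i,\beta_j\rangle\le2^{2p}$.

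Some regular $2^{3p}$-gon lies between the discs of radii $1$ and $1+2^{-3p}$. Linear programming duality, applied to its lift, shows that the matrix
$$\langle\alpha_i,\beta_j\rangle+2^{-3p}\alpha_{i,0}\beta_{j,0}$$
has nonnegative rank $O(p)$. The added term is at most $2^{-p}$. ∎

### 2.3 Classical Estimates

For $h:\{\pm1\}^P\to\mathbb R$, write $h(b)=\sum_{J\subseteq P}\widehat h(J)b^J$, where $b^J:=\prod_{p\in J}b_p$. Bonami's hypercontractive inequality [23, Ch. 9] gives, for $0\le h\le1$ and $r\ge2$,
$$\Big(\sum_{|J|=k}\widehat h(J)^2\Big)^{1/2}\le r^{k/2}(\mathbb Eh)^{1-1/r}. \tag{2.1}$$

Let $F$ be the field with $q=2^d$ elements and $\chi(\omega):=(-1)^{\operatorname{Tr}\omega}$. Weil's bound [21, Th. 5.38] states that every polynomial $f$ over $F$ of odd degree satisfies
$$\Big|\sum_{\omega\in F}\chi(f(\omega))\Big|\le(\deg f-1)\sqrt q. \tag{2.2}$$

Finally, we use the Kiefer–Wolfowitz theorem [18]. If $g_1,\dots,g_m$ span $\mathbb R^n$, then there are $c_i\ge0$ with $\sum_ic_i=n$ such that $W:=(\sum_ic_ig_ig_i^\top)^{-1}$ exists and $g_i^\top Wg_i\le1$ for all $i$.

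## 3 Approximations of Augmented Dual Cones

In this section, $K=\{x\mid g_i(x)\ge0,\ i=1,\dots,m\}$ is nontrivial and pointed, and all $g_i$ are nonzero. The first result simply compares the Euclidean norm with the maximum norm.

**Proposition 3.1.** *There are a convex set $\Omega\supseteq S_{-K}$ and a convex cone $Q\subseteq K^{a+}$, both with linear lifts of size $2nm+1$, with the following property. Whenever $-K$ and $A$ are $\sqrt n$-separated, $(\operatorname{cl}S_A^0)\cap\Omega=\emptyset$ and some pair in $Q$ separates $-K$ and $A$.*

*Proof.* Put
$$\Omega:=\Big\{\sum_{i,\pm}x^{i,\pm}\ \Big|\ x^{i,\pm}\in-K,\ \sum_{i,\pm}\pm x^{i,\pm}_i\ge n^{-1/2}\Big\},$$
$$Q:=\{(x^*,\alpha)\mid\alpha\ge0,\ x^*\pm\sqrt n\,\alpha e_i\in K^+\text{ for }i=1,\dots,n\}.$$
The inclusions follow from $\|x\|\le\sqrt n\|x\|_\infty$. The lifts are given by slack variables and by Farkas multipliers, respectively.

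Take $(x^*,\alpha)$ from Lemma 2.1, scaled so that $\alpha=n^{-1/2}$. Then $x^*>\|\cdot\|$ on $K\setminus\{0\}$. Hence $(x^*,\alpha)\in Q$ and $x^*<-\alpha$ on $\Omega$, while $x^*\ge-\alpha$ on $\operatorname{cl}S_A^0$. ∎

For a single functional, products of constraints as in [24] do much better. The Gaussian estimate in the proof is of the kind used in [22].

**Proposition 3.2.** *Let $K$ also be solid, and put $\kappa:=2\sqrt{n\ln(2m)}$. If $(x^*,1)\in K^{a+}$, then there are $c_{ij}\ge0$ with*
$$\kappa\,x^*(x)^2-\|x\|^2=\sum_{i,j}c_{ij}\,g_i(x)g_j(x)\quad\text{for all }x\in\mathbb R^n.$$

*Proof.* By Farkas' lemma, it suffices to show $\operatorname{tr}Z\le\kappa\,x^*(Zx^*)$ for every symmetric matrix $Z$ with $g_i^\top Zg_j\ge0$ for all $i,j$. Such a matrix maps $K^+$ into $K$. After adding a small multiple of $vv^\top$ with $v\in\operatorname{int}K$, we may assume that $p:=Zx^*\in\operatorname{int}K$. Scale $Z$ and the $g_i$ so that $x^*(p)=1$ and $g_i(p)=1$ for all $i$.

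If $\max_i|g_i(u)|\le1$, then $p\pm u\in K$, and so
$$2\|u\|\le\|p+u\|+\|p-u\|\le2x^*(p)=2.$$
Thus $\|u\|\le\max_i|g_i(u)|$ for all $u$.

Take $c_i$ and $W$ from Section 2.3, and let $u$ be centred Gaussian with covariance $W$. Since $\mathbb E\exp(g_i(u)^2/4)\le\sqrt2$, Jensen's inequality gives
$$\operatorname{tr}W=\mathbb E\|u\|^2\le\mathbb E\max_ig_i(u)^2\le4\ln(2m).$$
Moreover, $Zg_i\in K$ implies $\|Zg_i\|\le x^*(Zg_i)=g_i(p)=1$. Therefore
$$\operatorname{tr}Z=\sum_ic_i\langle Wg_i,Zg_i\rangle\le\Big(n\sum_ic_i\|Wg_i\|^2\Big)^{1/2}=\sqrt{n\operatorname{tr}W}\le\kappa.\qquad∎$$

**Remark 3.1.** Given $x^*\in K^+$, maximize $\alpha^2$ subject to $x^*(\cdot)^2-\alpha^2\|\cdot\|^2$ being a nonnegative combination of the products $g_ig_j$. This is a linear program. It determines the largest $\alpha$ with $(x^*,\alpha)\in K^{a+}$ within the factor $\sqrt\kappa=\sqrt2\,(n\ln(2m))^{1/4}$. It is not a lift, because its data depend quadratically on $x^*$.

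## 4 A Sparse Norm Inequality and Its Relabellings

A signed measure on $\{\pm1\}^V$ is called *$D$-positive* if all its marginals on at most $D$ coordinates are probability measures. This is the usual notion of a Sherali–Adams pseudo-distribution.

### 4.1 The Inequality

We construct a function $\Psi$ that dominates a Euclidean norm on $q$ coordinates, so that $\Psi\ge\sqrt q$ at every sign vector. Nevertheless, its mean under a $D$-positive measure is at most $O(\log q)$.

**Proposition 4.1.** *For every $D\ge14$ there is $c_1$ such that the following holds for all large primes $d$ and $q:=2^d$. There are finite sets $X\subseteq V$ and linear forms $(\ell_e)_{e\in E}$ on $\mathbb R^V$ such that, with $\Psi(w):=\sum_e\max\{\ell_e(w),0\}$:*

*1° $|X|=q$ and $|V|,|E|\le c_1qd^2$. Each $\ell_e$ has at most $14$ nonzero coefficients, all of absolute value at most $q^6$.*

*2° $\|w_X\|\le\Psi(w)$ for all $w\in\mathbb R^V$.*

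*3° Some $D$-positive measure $\mu$ on $\{\pm1\}^V$ satisfies $\int\Psi\,d\mu\le c_1d$ and $|\int w_j\,d\mu|\le c_1d/\sqrt q$ for all $j\in V$.*

*Proof.* Put $N:=3D+1$. Implied constants depend only on $D$.

**Step 1: A matrix.** Choose $\zeta_1,\dots,\zeta_N\in F$ linearly independent over $\mathbb F_2$. Put $s_i(\omega):=\operatorname{Tr}(\zeta_i\omega)\in\{0,1\}$, $s(\omega):=(s_1(\omega),\dots,s_N(\omega))$ and $s_0:=1$. Let $F_0:=\{\omega\in F\mid s(\omega)\ne0\}$, and define
$$H_{(i,u),\omega}:=s_i(\omega)\,\chi(u\omega^{2i+3})\qquad(0\le i\le N,\ u\in F,\ \omega\in F_0).$$

Every prime divisor of $2^d-1$ exceeds $d$, so each map $\omega\mapsto\omega^{2i+3}$ permutes $F$. Hence block $i$ of $Hc$ is obtained from $c$ by deleting entries, permuting, padding with zeros and applying the Walsh–Hadamard transform. In particular,
$$\|(Hc)_i\|^2=q\sum_\omega s_i(\omega)c_\omega^2.$$
Since $s(\omega)\ne0$ on $F_0$, it follows that
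$$\|(Hc)_0\|\le\sqrt q\sum_{i=1}^N\|(Hc)_i\|_\infty. \tag{4.1}$$

**Step 2: Short equations.** The fast Walsh–Hadamard transform computes $H$ by a circuit of depth $d$ with $O(qd)$ additions and subtractions. Take $N$ copies of this circuit, with input vectors $c^r$ and output vectors $o^r$. Introduce the partial sums $\xi^r=\xi^{r-1}+o^r$, where $\xi^0=0$, and put $\xi:=\xi^N$.

We call all these scalar variables *wires*. They are linked by $O(qd)$ homogeneous equations, each involving at most three wires with coefficients $\pm1$. We also add wires $s_1,\dots,s_N$, which occur in no equation.

Assign arbitrary real values to the wires, and let $\eta$ be the sum of the absolute residuals of the equations. Each residual affects an entry of $\xi$ with a coefficient of size at most $2^d$. Thus $\|\xi-H\sum_rc^r\|_\infty\le q\eta$. For large $q$, (4.1) yields
$$\|\xi_0\|\le\sqrt q\sum_{i=1}^N\|\xi_i\|_\infty+q^2\eta. \tag{4.2}$$

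**Step 3: A signed measure on integer solutions.** Let $\theta:=d/\sqrt q$. For $s\in\{0,1\}^N\setminus\{0\}$, distribute the signed mass
$$\lambda_s:=(-1)^{|s|+1}+\theta$$
uniformly over $\{\omega\mid s(\omega)=s\}$. The total mass is $1+(2^N-1)\theta$, and the integral of each $s_i$ with $i\ge1$ is $2^{N-1}\theta$.

We conceal $\omega$ by additive secret sharing, as in [16]. Let $Y_1,\dots,Y_{N-1}\in\mathbb Z^{F_0}$ have independent entries, each taking the value $z$ with probability proportional to $e^{-|z|/q}$. Put $Y_0:=0$, let $Y_N$ be the unit vector $e_\omega$, and feed $c^r:=Y_r-Y_{r-1}$ into circuit $r$. Then $\xi^r=HY_r$. Give the wire $s_i$ the value $s_i(\omega)$.

*Claim: every set of fewer than $N$ wires has a nonnegative marginal.*

Such a set contains no wire of some circuit $r$. Put $Y'_k:=Y_k-e_\omega$ for $k\ge r$ and $Y_k':=Y_k$ for $k<r$, so that $Y'_0=Y'_N=0$. Every circuit $k\ne r$ has input $Y'_k-Y'_{k-1}$, and $\xi^k$ equals $HY'_k$ or $HY'_k+He_\omega$.

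The selected wires are therefore a fixed function of $Y'$ and of a list $y(\omega)$ of fewer than $N$ quantities, each of the form $s_i(\omega)$ or $H_{(i,u),\omega}$. The law of $(Y'_1,\dots,Y'_{N-1})$ differs pointwise from that of $(Y_1,\dots,Y_{N-1})$ by a factor between $e^{-N/q}$ and $e^{N/q}$.

Consequently, given $\omega$, an event determined by the selected wires has probability $\psi(y(\omega))(1+\eta_\omega)$, where $\psi\ge0$ and $|\eta_\omega|\le2N/q$. Let $p_s$ be the law of $y(\omega)$ for uniform $\omega$ with $s(\omega)=s$. Since $|\lambda_s|\le2$, the claim follows once we show that
$$\sum_{s\ne0}(\lambda_s-4N/q)\,p_s(y)\ge0\quad\text{for every }y. \tag{4.3}$$

For any $s\in\{0,1\}^N$, let $p'_s$ be the law obtained by fixing $s$ and replacing the powers $\omega^{2i+3}$ by independent uniform elements $\omega_i\in F$. These laws have three properties.

(a) Some index $i\ge1$ does not occur in the list, so $p'_s$ does not depend on $s_i$. Hence $\sum_{s\ne0}(-1)^{|s|+1}p'_s(y)=p'_0(y)\ge0$.

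(b) If $p'_s(y)=0$, then $p_s(y)=0$. Otherwise $p'_s(y)\ge2^{-N}$, because the event is defined by fewer than $N$ affine equations over $\mathbb F_2$.

(c) For $s\ne0$ we have $|p_s(y)-p'_s(y)|\le2^N(2N+2)/\sqrt q$.

To prove (c), note that the indicator of the event is either zero or an average of functions $\pm\chi(\sum_iu_i\omega_i)$. The constant terms agree under both laws, and the other terms have mean zero under $p'_s$. The indicator of $s(\omega)=s$ is an average of functions $\pm\chi(\zeta\omega)$, and this set has $q2^{-N}$ elements. Now apply (2.2) to the polynomials $\zeta\omega+\sum_iu_i\omega^{2i+3}$.

By (a)–(c), the left side of (4.3) is at least
$$\sum_{s\ne0,\ p'_s(y)>0}\big(2^{-N}\theta-O(q^{-1/2})\big),$$
which is nonnegative for large $d$. This proves the claim.

**Step 4: Encoding by signs.** Write each wire other than the $s_i$ as $W=\sum_{k<4d}2^kW_k$. Each *digit* $W_k$ is half the sum of two new variables. For the entries of $\xi$ use only the digit $k=0$. For the entries of $\xi_0$ let that digit be a single variable; these $q$ variables form $X$. Write each $s_i$ as half the sum of two variables.

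Replace each equation $\pm W\pm W'\pm W''=0$ by the *digit equations*
$$\pm W_k\pm W'_k\pm W''_k+\gamma_k-2\gamma_{k+1}=0\qquad(0\le k<4d).$$
Here $\gamma_0=\gamma_{4d}=0$, and every other *carry* $\gamma_k$ is half the sum of four new variables. Let $V$ consist of all the new variables. The forms $\ell_e$ are:

- $\pm q^6$ times the left side of each digit equation;
- $\sqrt q\,(\pm\xi_{i,u}-s_i)$ for $1\le i\le N$ and $u\in F$;
- $\sqrt q\,s_i$ for $1\le i\le N$.

Assertion 1° follows by counting. The residual of a wire equation is the sum of its digit residuals with weights $2^k\le q^4$. So 2° follows from (4.2).

For 3°, encode the integer wires of Step 3. If $|W|<q^4$, use the binary digits of $|W|$ multiplied by the sign of $W$. Otherwise use zero digits. If all wires of an equation lie in this range, its digit equations hold with integer carries in $[-2,2]$. Otherwise use zero carries.

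Represent the digits and carries by signs according to a fixed rule, and multiply all these signs by one independent uniform sign $\epsilon$. Represent $s_i=1$ by $(1,1)$ and $s_i=0$ by $(\epsilon,-\epsilon)$. Normalize the resulting signed measure to mass one and call it $\mu$.

Each variable depends on $\epsilon$ and at most three wires, so $\mu$ is $D$-positive by the claim. The variables representing the $s_i$ have mean $O(\theta)$, and all others have mean zero.

The forms of the second kind are never positive on the support of $\mu$. Those of the third kind contribute $O(\sqrt q\,\theta)=O(d)$ to $\int\Psi\,d\mu$. Those of the first kind vanish unless an entry of some $Y_r$ exceeds $q^2$ in absolute value, which has probability $O(qe^{-q})$. Since the measure on $F_0$ has total variation $O(1)$, they contribute $o(1)$. ∎

### 4.2 Relabelled Copies

Let $V$ be any finite set, $[L]:=\{1,\dots,L\}$ and $P:=V\times[L]$. The elements of $P$ are called *positions*. A *relabelling* is a pair $\tau=(\pi,\sigma)$, where $\sigma\in\{\pm1\}^P$ and $\pi:P\to[L]$ is bijective on each set $\{j\}\times[L]$. It splits $z\in\mathbb R^P$ into $L$ vectors $w^l(\tau,z)\in\mathbb R^V$, defined by
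$$w^l_j(\tau,z):=\sigma_pz_p,\qquad\text{where }p\in\{j\}\times[L]\text{ and }\pi(p)=l.$$

Let $\mu$ be $D$-positive. Let $\nu_\pi$ be the product of $L$ copies of $\mu$, with copy $l$ placed on the positions labelled $l$. It is again $D$-positive. For a matrix $G(\tau,b)$ with columns $b\in\{\pm1\}^P$, define
$$\Lambda(G):=\mathbb E_\tau\sum_{|J|\le D}\widehat{G(\tau,\cdot)}(J)\,\sigma^J\int v^J\,d\nu_\pi(v),$$
where $\tau$ is uniform. For every $h$ depending on at most $D$ variables, the definition gives
$$\Lambda\big(h(w^l(\tau,b))\big)=\int h\,d\mu,\qquad\text{and also}\qquad|\Lambda(G)|\le(|P|+1)^D\|G\|_\infty. \tag{4.4}$$

The next result says that $\Lambda$ is almost nonnegative on nonnegative rank-one matrices. Its essential feature is that $L_0$ does not depend on $|V|$.

**Proposition 4.2.** *For every integer $t\ge1$ there is $L_0$ such that the following holds for $D=2t$ and $L\ge L_0$. If $\mu$ is $D$-positive and $|\int w_j\,d\mu|\le1/L$ for all $j$, then*
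$$\Lambda\big(f(\tau)g(b)\big)\ge-3L^{-t/20}$$
*for all functions $f$ and $g$ with values in $[0,1]$.*

*Proof.* Implied constants depend only on $t$. Write $f_\pi:=f(\pi,\cdot)$, so that
$$\Lambda(fg)=\mathbb E_\pi\sum_{|J|\le D}\widehat{f_\pi}(J)\,\widehat g(J)\int v^J\,d\nu_\pi.$$
By the Cauchy–Schwarz inequality and Parseval's identity,
$$|\Lambda(fg)|\le(\mathbb Ef)^{1/2}. \tag{4.5}$$

**Step 1: Decomposition of $f$.** A *pattern* on $I\subseteq P$ is an event prescribing $\pi$ and $\sigma$ on $I$. If $|I|\le3t$ and $L\ge6t$, its probability is at most $L^{-|I|}$.

Suppose that $\mathbb Ef>L^{-t/10}$. Among the patterns $U$ with $|I|\le3t$, choose one maximizing $L^{0.9|I|}\,\mathbb E(f1_U)$. The maximum is at least $\mathbb Ef$ and at most $L^{-0.1|I|}$. Hence $|I|<t$ and $\mathbb E(f1_U)\ge L^{-t}$. Remove the piece $f1_U$ from $f$ and repeat.

The process ends with a remainder of mean at most $L^{-t/10}$. By (4.5), this remainder contributes at least $-L^{-t/20}$. The means of the pieces sum to at most one. So it suffices to prove $\Lambda(fg)\ge-2\phi L^{-t/5}$ when $f$ is a single piece and $\phi:=\mathbb Ef$.

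On the support of such a piece, $\pi$ and $\sigma$ are fixed on $I$. We have $\phi\ge L^{-t}$. By maximality, every pattern $U'$ on a set $J\subseteq P\setminus I$ with $|J|\le2t$ satisfies
$$\mathbb E(f1_{U'})\le L^{-0.9|J|}\phi. \tag{4.6}$$

**Step 2: An estimate for one Fourier level.** From now on, $J$ denotes a subset of $P\setminus I$. Let $\iota_\pi(J)$ be the number of positions in $J$ whose label occurs at no other position of $I\cup J$. Suppose that $1\le k\le2t$ and $|\vartheta_\pi(J)|\le L^{-\iota_\pi(J)}$. We claim that for all real numbers $\gamma_J$,
$$\Big|\mathbb E_\pi\sum_{|J|=k}\gamma_J\widehat{f_\pi}(J)\vartheta_\pi(J)\Big|\le O(\phi L^{0.1-0.2k})\Big(\sum_{|J|=k}\gamma_J^2\Big)^{1/2}. \tag{4.7}$$

Put $\phi_\pi:=\mathbb E_\sigma f_\pi$. A labelling of $J$ with $\iota_\pi(J)=\iota$ uses at most $\iota+(k-\iota)/2$ labels outside $\pi(I)$. There are $O(L^{(k+\iota)/2})$ such labellings. Hence (4.6) gives
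$$\mathbb E_\pi\big(\phi_\pi\vartheta_\pi(J)^2\big)=O(\phi L^{-0.4k}).$$

Let $Z_\pi:=(\sum_{|J|=k}\gamma_J^2\vartheta_\pi(J)^2)^{1/2}$ and $r:=10t$. By (2.1) and the Cauchy–Schwarz inequality, the left side of (4.7) is at most
$$r^{k/2}\,\mathbb E_\pi\big(\phi_\pi^{1-1/r}Z_\pi\big)\le r^{k/2}\big(\mathbb E_\pi\phi_\pi^{1-2/r}\big)^{1/2}\big(\mathbb E_\pi\phi_\pi Z_\pi^2\big)^{1/2}.$$
Jensen's inequality bounds this by $O(\phi^{1-1/r}L^{-0.2k})(\sum\gamma_J^2)^{1/2}$. Since $\phi^{-1/r}\le L^{0.1}$, (4.7) follows.

**Step 3: Low degrees.** Let $g^\flat$ be the part of the Fourier expansion of $g$ that has degree at most $t$ in the positions outside $I$. Its total degree is at most $D$.

For $y\in\{\pm1\}^I$, let $g_y$ be the restriction of $g$ obtained by setting $b_p=\sigma_py_p$ for $p\in I$. Put $G_y:=\mathbb Eg_y$ and $m_y:=\nu_\pi(v|_I=y)$. The numbers $m_y$ form a probability vector, which is constant on the support of $f$. We have
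$$\Lambda(fg^\flat)=\sum_y\sum_{|J|\le t}\widehat{g_y}(J)\,\mathbb E_\pi\Big(\widehat{f_\pi}(J)\int1_{\{v|_I=y\}}v^J\,d\nu_\pi\Big).$$

The integral has absolute value at most $m_yL^{-\iota_\pi(J)}$. Indeed, each position counted by $\iota_\pi(J)$ factors out with a mean of size at most $1/L$, and the remaining marginal is a probability measure.

The term $J=\emptyset$ equals $\phi\,m_yG_y$. Applying (4.7) and (2.1) to the other terms gives
$$\Lambda(fg^\flat)\ge\phi\sum_ym_y\big(G_y-O(L^{-0.1})\,G_y^{1-1/r}\big).$$
If $G_y\ge L^{-t/2}$, then $G_y^{-1/r}\le L^{0.05}$, and the bracket is nonnegative for large $L$. Otherwise the bracket is at least $-L^{-t/4}$. Thus $\Lambda(fg^\flat)\ge-\phi L^{-t/4}$.

**Step 4: High degrees.** The terms of $\Lambda(f(g-g^\flat))$ are indexed by sets $I'\cup J$ with $I'\subseteq I$ and $t<|J|\le2t-|I'|$. For each $I'$ and each value of $|J|$, apply (4.7) with
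$$\gamma_J=\sigma^{I'}\widehat g(I'\cup J),\qquad\vartheta_\pi(J)=\int v^{I'\cup J}\,d\nu_\pi.$$
Here $\sigma^{I'}$ is fixed by the pattern. By Parseval's identity, the total has absolute value $O(\phi L^{0.1-0.2(t+1)})$. This is at most $\phi L^{-t/5}$ for large $L$. ∎

**Remark 4.1** (related to the works [7, 12, 13, 19, 20])**.** The transfer of Sherali–Adams lower bounds to arbitrary linear lifts originates in [7] and was strengthened in [19]. Step 1 follows the decompositions in [13, 19], in the form used for permutations in [20]. Step 2 follows the hidden matching argument of [12]. The transfers in [7, 19] raise the number of variables to a power, which would destroy our exponent $1/2$. Proposition 4.2 multiplies this number only by $L$, and $L$ may be an arbitrarily small power of $|V|$.

## 5 Lower Bounds for Strict Cone Separation

We first turn the relabelled inequalities into elements of one augmented dual cone.

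**Lemma 5.1.** *Let $\varepsilon\in(0,1/2)$ and $C\ge1$. Let $n$ be sufficiently large and $\rho:=n^{1/2-\varepsilon}$. There are a solid pointed cone $K\subseteq\mathbb R^n$ given by at most $3n$ linear inequalities, at most $2^{n^2}$ functionals $x^*_\tau$, and at most $2^n$ points $v_b\in K\setminus\{0\}$ such that:*

*1° $(x^*_\tau,1)\in K^{a+}$ and $3\rho x_\tau^*(v_b)\le n^8$ for all $\tau$ and $b$.*

*2° If $M(\tau,b):=3\rho x^*_\tau(v_b)-\|v_b\|$, then every nonnegative matrix $M'$ with $\|M-M'\|_\infty\le2^{-n}$ has $\operatorname{rk}_+M'>n^C$.*

*Proof.* Put $\delta:=\varepsilon/10$. Choose an integer $t\ge40(C+9)/\delta$, and let $D:=2t$. Let $d$ be the largest prime such that $q:=2^d$ satisfies $q^{1+15\delta}\le n$. By the prime number theorem, $n\le q^{1+16\delta}$ for large $n$. With $L:=\lceil q^\delta\rceil$ we obtain
$$\rho\le q^{1/2-2\delta}\le\sqrt q/L,\qquad L\ge n^{\delta/2}. \tag{5.1}$$
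Take $V$, $X$, $(\ell_e)$ and $\mu$ from Proposition 4.1. For large $n$, the measure $\mu$ satisfies the hypotheses of Proposition 4.2.

A *version* of $\ell_e$ is a linear form on $\mathbb R^P$ obtained by substituting, for each variable $w_j$ occurring in $\ell_e$, some $\pm z_p$ with $p\in\{j\}\times[L]$. Each $\ell_e$ has at most $(2L)^{14}$ versions.

Use coordinates $z\in\mathbb R^P$ and $h\in\mathbb R$, and one coordinate $y_\ell$ for each version $\ell$. Their number is $O(qd^2L^{14})$, which is at most $n$. Add dummy $z$-coordinates to reach exactly $n$. With $\Gamma:=14q^6$, impose the inequalities
$$|z_p|\le h,\qquad\max\{\ell(z),0\}\le y_\ell\le\Gamma h.$$
They define a solid pointed cone. Let $K$ be its image under the diagonal map that fixes the coordinates $z_p$ with $p\in X\times[L]$ and divides all others by $\Gamma\sqrt n$. If $v\in K$ is the image of $(z,y,h)$, then
$$\|z_{X\times[L]}\|\le\|v\|\le\|z_{X\times[L]}\|+h.$$

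For a relabelling $\tau$, the map $z\mapsto\ell_e(w^l(\tau,z))$ is a version of $\ell_e$. Denote its coordinate by $y_{e,l,\tau}$, and define
$$x^*_\tau(v):=h+\sum_{l=1}^L\sum_{e\in E}y_{e,l,\tau}.$$
For $v\in K$, Proposition 4.1 (2°) gives
$$x^*_\tau(v)\ge h+\sum_l\|w^l(\tau,z)_X\|\ge h+\|z_{X\times[L]}\|\ge\|v\|.$$

For $b\in\{\pm1\}^P$, let $v_b$ correspond to $z=b$, $h=1$ and $y_\ell=\max\{\ell(b),0\}$, with the dummy coordinates zero. Then
$$x_\tau^*(v_b)=1+\sum_l\Psi(w^l(\tau,b))\le1+14n^7,\qquad\|v_b\|\ge\sqrt{qL}.$$
There are at most $(2L)^{|P|}\le2^{n^2}$ relabellings. This proves 1°.

Suppose that $M'$ violates 2°. Adding the nonnegative matrix $\|v_b\|-\sqrt{qL}$, which has rank at most one, gives a matrix $M''$ with $\operatorname{rk}_+M''\le n^C+1$. Its entries are within $2^{-n}$ of $3\rho x^*_\tau(v_b)-\sqrt{qL}$. By (4.4) and (5.1),
$$\Lambda(M'')\le3\sqrt q\,(1+c_1d)-\sqrt{qL}+(n+1)^D2^{-n}\le-1$$
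for large $n$.

On the other hand, each nonnegative rank-one summand of $M''$ has entries at most $2n^8$. It therefore has the form $2n^8f(\tau)g(b)$ with $0\le f,g\le1$. Proposition 4.2 and the choice of $t$ give
$$\Lambda(M'')\ge-6n^8(n^C+1)L^{-t/20}\ge-12/n.$$
This is a contradiction. ∎

We can now show that the exponent in Proposition 3.1 cannot be lowered.

**Theorem 5.1.** *Let $\varepsilon\in(0,1/2)$ and $C\ge1$. For every sufficiently large $n$ there is a solid, pointed polyhedral cone $K$ in Euclidean $\mathbb R^n$ with at most $3n$ facets such that the following assertions hold for $\rho=n^{1/2-\varepsilon}$:*

*1° If $\Omega\supseteq S_{-K}$ has a conic lift of size $n^C$, then there is a nontrivial closed cone $A$ such that $-K$ and $A$ are $\rho$-separated, but $(\operatorname{cl}S_A^0)\cap\Omega\ne\emptyset$.*

*2° If a convex cone $Q\subseteq K^{a+}$ has a conic lift of size $n^C$, then there is a nontrivial closed cone $A$ such that $-K$ and $A$ are $\rho$-separated, but no pair in $Q$ separates them.*

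*In both cases, $A$ can be taken as the complement of the interior of a Bishop–Phelps cone.*

*Proof.* Apply Lemma 5.1 with $C+3$ in place of $C$, and put
$$A_\tau:=\{x\in\mathbb R^n\mid2\rho\,x^*_\tau(x)+\|x\|\ge0\}.$$
We have $x_\tau^*\ge-1/2$ on $\rho\operatorname{cl}S^0_{A_\tau}$ and $x_\tau^*\le-1$ on $S_{-K}$. So $-K$ and $A_\tau$ are $\rho$-separated. We show that each assertion holds with one of these cones.

By Farkas' lemma, every matrix $(z^*_\tau(v_b))$ with all $z^*_\tau\in K^+$ has nonnegative rank at most $3n$. We use this in both parts.

1° Suppose that $\Omega$ misses $\operatorname{cl}S^0_{A_\tau}$ for every $\tau$. Each point of $\mathbb B$ lies on a possibly degenerate chord along which $x^*_\tau$ is constant. Hence $S^0_{A_\tau}$ contains all $x\in\mathbb B$ with $2\rho x^*_\tau(x)\ge-1$. It follows that the affine function $-2\rho x^*_\tau-1$ is nonnegative on $\Omega\cap\mathbb B$.

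The set $\Omega\cap\mathbb B$ has a conic lift of size $n^C+n+1$ and contains the points $-v_b/\|v_b\|$. Apply Lemma 2.2 with $p=n^2$. Then multiply column $b$ by $\|v_b\|\le n^8$ and add the matrix $(\rho x^*_\tau(v_b))$. The result is within $2^{-n}$ of $M$ and has nonnegative rank $O(n^{C+2})$. This contradicts Lemma 5.1.

2° Suppose that, for every $\tau$, some $(y^*_\tau,\alpha)\in Q$ separates $-K$ and $A_\tau$. Since $A_\tau$ contains a line, we have $\alpha>0$, and we may take $\alpha=1$. Write $y^*_\tau=\lambda x^*_\tau+u$ with $u\perp x^*_\tau$.

From $-u\in A_\tau$ we get $\|u\|\le1$. Since $\|x^*_\tau\|\ge1$, there is a unit vector $a$ with $2\rho x^*_\tau(a)=-1$ and $\langle u,a\rangle\le0$. It belongs to $A_\tau$, so $y^*_\tau(a)>-1$ and hence $\lambda<2\rho$. Thus $y^*_\tau\le3\rho x^*_\tau$ on $K$.

Now write
$$M(\tau,b)=\big(y^*_\tau(v_b)-\|v_b\|\big)+(3\rho x^*_\tau-y^*_\tau)(v_b).$$
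The second matrix has nonnegative rank at most $3n$. The first consists of the values of the functions $(y^*,\alpha)\mapsto y^*(v_b)-\alpha\|v_b\|$, which are nonnegative on $Q$, at the points $(y^*_\tau,1)\in Q$. Lemma 2.2 with $p=n^2$ gives the same contradiction as in 1°. ∎

**Remark 5.1** (related to the work [15])**.** The cone $K$, its dual cone $K^+$ and each set $\operatorname{cl}S^0_{A_\tau}$ have conic lifts of size $O(n)$. The difficulty therefore comes entirely from passing to $S_{-K}$ or $K^{a+}$. By Example 1.1, it disappears for closed convex $A$, even for $\rho=1$.

**Remark 5.2** (related to the works [2, 5, 6])**.** Theorem 5.1 does not reflect a comparable hardness of norm maximization. For the same cones, Remark 3.1 tests any given pair in polynomial time within a factor $O((n\log n)^{1/4})$. The larger loss $n^{1/2-\varepsilon}$ arises from describing all pairs by one conic lift.

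## 6 Conclusions

For pointed polyhedral cones in Euclidean space, we have determined the exponent of the margin at which the separation theorem of [15] admits linear or second-order cone descriptions of polynomial size. The margin $\sqrt n$ always suffices, and no margin $n^{1/2-\varepsilon}$ suffices for all cones with $3n$ facets. In the worst case, such descriptions gain at most a factor $n^{o(1)}$ over replacing the Euclidean norm by the maximum norm.

The lower bound is superpolynomial but not exponential, and it does not cover semidefinite lifts. We leave open the optimal exponent for semidefinite lifts, and whether a polynomial-time test can improve the exponent $1/4$ in Remark 3.1.
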